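# The Number of Uncoordinated Time Slots in Strong Coordination with Strictly Causal Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong coordination over a noisy channel with a strictly causal encoder leaves some time slots uncoordinated. We determine how many, when common randomness is ample and the target makes the actions $(U,V)$ independent of the signals $(X,Y)$. To coordinate $n$ slots, a bounded number of extra slots suffices if $I(U;V)<I(X;Y)$, and a linear number is needed if $I(U;V)>I(X;Y)$. On the boundary $I(U;V)=I(X;Y)=I>0$, the number is asymptotic to $\mathsf C^{-1}\sqrt{\tfrac I2\, n\ln n}$ at every fixed tolerance in total variation, where $\mathsf C$ is the channel capacity. The converse on the boundary assumes that $(U,V)$ has full support. It also assumes a support condition on the channel, which holds for all positive, binary-input, erasure and deterministic channels.

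## I. Introduction

Two devices are strongly coordinated when the joint law of everything they do is close in total variation to a prescribed i.i.d. law [1]. If they communicate over a noisy channel, the requirement may include the channel input and output as well as their actions [2], [3].

Cervia, Luzzi, Le Treust and Bloch [4] studied this problem for an encoder that sees only past source symbols. Such an encoder cannot describe the end of the source in time. Their definition of achievability therefore exempts a vanishing fraction of the slots, and their block-Markov code discards its last block. Here we ask how many slots really have to be given up.

We treat targets in which the actions are independent of the signals. The interesting case is the boundary of the coordination region. Dispersion results for joint source-channel coding [5], [6] suggest a loss of order $\sqrt n$, with a constant depending on the tolerance. Under two support assumptions, we show that the loss has order $\sqrt{n\ln n}$, and we find its constant, which does not depend on the tolerance. The optimal loss is attained with blocks whose lengths decrease linearly.

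The closest earlier results concern encoders that see the whole source. A finite-length inner bound for strong coordination is given in [7]. Exact simulation of $b$ uses of a non-singular channel over a noiseless link costs about $\frac12\ln b$ nats beyond the mutual information [8], [9]. For sequential encoders, the tradeoff between delay and redundancy in lossless compression is studied in [10].

Our converse has to charge the cost $\frac12\ln b$ about $\sqrt{n/\ln n}$ times, and the converses in [8], [9] do not allow this. A sequential code need not have blocks, and it may refine old descriptions later. Moreover, uncoded transmission over a noisy channel can avoid the cost entirely [11]. We show that coordinating the signals removes this possibility, because it forces an efficient decoder to recover almost all of the channel input. We then show that recovering almost all of any high-entropy function of $b$ source symbols costs $\frac12\ln b$, whatever else is received.

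Section II collects notation and two tools, and Section III states the results. Sections IV and V prove achievability and the converse on the boundary. The appendix treats targets off the boundary.

## II. Preliminaries

Alphabets are finite and logarithms are natural. We write $\mathbb V(P,Q)=\frac12\|P-Q\|_1$, and $\mathbb D$ for the Kullback-Leibler divergence. The vector $Y_{\sim j}$ is $Y$ without its $j$-th component. Single-letter laws and kernels act on vectors as products. The positive and negative parts of $x$ are $x^+$ and $x^-$. A term $o_P(x_n)$ tends to zero in probability after division by $x_n$.

For a target $\bar P$, put $\mu=\bar P_U$, $B=\bar P_{U|V}$, $\Gamma=\bar P_{Y|X}$ and
$$\imath(u;v)=\ln\frac{B(u|v)}{\mu(u)},\qquad \Lambda=\sqrt{n\ln n}.$$

**Lemma 1.** (i) Let $(A,A')\sim P$, let $Q$ be any kernel, and let $\rho=\ln\frac{P(A|A')}{Q(A|A')}$. Then $P\{\rho<-x\}\le e^{-x}$, $\mathbb E\rho^-\le1$ and $\mathbb E\rho\ge0$.

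(ii) If $\mathbb V(P_n,P_n')\to0$, then $P_n(A|A')/P_n'(A|A')\to1$ in probability under either law.

*Proof.* Part (i) follows from $\mathbb Ee^{-\rho}\le1$. For (ii), use $\mathbb E_P|P'/P-1|\le2\mathbb V(P,P')$ for the joint laws and for the marginals of $A'$. ∎

The second tool is the Poisson functional representation [12], with the index bound of [13, Lemma 3].

**Lemma 2** ([12], [13]). Let $U^b\sim\mu^{\otimes b}$. There are shared randomness independent of $U^b$, a codebook $(\tilde V(j))_{j\ge1}$ determined by it, and an index $J$ determined by it and $U^b$, such that $V^b=\tilde V(J)$ satisfies
$$(U^b,V^b)\sim\bar P_{UV}^{\otimes b},\qquad \mathbb E[J\mid U^b,V^b]\le1+e^{\imath(U^b;V^b)}.$$

## III. System model and main result

The network is that of [4]. The source is i.i.d. with law $\mu$. The channel $\Gamma$ is memoryless, has no feedback, and has capacity $\mathsf C>0$. The nodes share randomness $K$, independent of the source. Throughout, the target has the form
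$$\bar P_{UXYV}=\bar P_{UV}\,\bar P_X\,\bar P_{Y|X}.\tag{1}$$
We write $I_a=I(U;V)$ for the actions and $I_s=I(X;Y)$ for the signals. For such targets, the information constraint of [4, Theorem 1] reduces to $I_a\le I_s$.

**Definition 1.** An $(n,d)$-code runs for $N=n+d$ slots. It consists of stochastic maps $X_t=f_t(U^{t-1},K)$, $t\le N$, and $V^n=g(Y^N,K)$. Its error is $\mathbb V(P_{U^nX^nY^nV^n},\bar P^{\otimes n})$. The *loss* $d^*(n,\varepsilon)$ is the least $d$ for which some $(n,d)$-code has error at most $\varepsilon$.

**Remark 1.** Exempting another fixed set of $d$ slots does not help. The inputs of those slots can be postponed to the end, and their source symbols can be replaced by local randomness.

**Remark 2.** We do not restrict $K$, but any rate $R_0>\ln|\mathcal L|$ suffices, where $\mathcal L=\mathcal U\times\mathcal X\times\mathcal Y\times\mathcal V$. Indeed, a code is a mixture of deterministic codes. Replace it by the uniform mixture of $\lceil e^{nR_0}\rceil$ independent samples. By Cauchy-Schwarz, the induced law moves by at most $(|\mathcal L|^ne^{-nR_0})^{1/2}$ in expected total variation.

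The converse on the boundary uses two assumptions.

- **(A1)** $\bar P_{UV}(u,v)>0$ for all $u,v$.
- **(A2)** There is a map $\varphi:\mathcal Y\to\mathcal Y$ that, for every $x$, sends the whole support of $\Gamma(\cdot|x)$ to a single element of that support.

Assumption (A2) holds whenever one output can be reached from every input, as for positive channels and erasure channels. It also holds for all deterministic channels and all binary-input channels.

**Theorem 1.** Let the target (1) satisfy $I_a=I_s=I>0$, and assume (A1) and (A2). For every $\varepsilon\in(0,1)$,
$$d^*(n,\varepsilon)=\frac{1+o(1)}{\mathsf C}\sqrt{\frac I2\,n\ln n}.$$
The upper bound holds without (A1) and (A2).

**Theorem 2.** Consider any target (1) and any $\varepsilon\in(0,1)$. If $I_a<I_s$, then $\sup_nd^*(n,\varepsilon)<\infty$. If $I_a>I_s$, then $d^*(n,\varepsilon)/n\to(I_a-I_s)/\mathsf C$.

*Comparison with partial coordination.* Let $(U,V)$ and $(X,Y)$ both consist of a uniform bit and its image under the same binary symmetric channel, with crossover probability in $(0,\frac12)$. Theorem 1 gives $d^*\sim\sqrt{n\ln n/(2\mathsf C)}$. Now take shared uniform bits $K_t$ and set
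$$X_1=K_0,\qquad X_{t+1}=U_t\oplus K_t,\qquad V_t=Y_{t+1}\oplus K_t.$$
This code loses one slot, and *any three* of $U^n,X^n,Y^n,V^n$ have exactly the target law. The four together do not, since $U_t\oplus V_t=X_{t+1}\oplus Y_{t+1}$. In this example the whole growth of the loss comes from coordinating signals and actions jointly.

**Remark 3.** On the boundary the loss is $O(\sqrt n)$ if the encoder is non-causal. It is also $O(\sqrt n)$ if $V=U$, so (A1) cannot simply be removed. Both facts are shown in the appendix. We do not know whether (A2) is needed.

## IV. Achievability proof of Theorem 1

We describe each source block using Lemma 2 and send the indices with a random tree code, in the tradition of [14], [15].

Let $q_t=\bar P_Y$ for $t\le n$, and let $q_t$ be the capacity-achieving output law for $t>n$. Put
$$\jmath_t=\ln\frac{\Gamma(Y_t|X_t)}{q_t(Y_t)}.$$

### A. Random coding scheme

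Fix $0=t_0<t_1<\dots<t_k=n$ and $t_{k+1}=N$. Block $i$ is $(t_{i-1},t_i]$ and has length $b_i$. For $i\le k$, let $J_i$ be the index that Lemma 2 assigns to source block $i$, with independent randomness for different blocks. Fix nonnegative weights $\pi_i(j)$ with $\sum_j\pi_i(j)\le1$, and put $\ell_i=-\ln\pi_i(J_i)$.

*1) Encoder.* For each $i\le k+1$ and each tuple $(j_1,\dots,j_{i-1})$, the common randomness contains an independent word of length $b_i$. Its letters are i.i.d., with law $\bar P_X$ if $i\le k$ and with a capacity-achieving law if $i=k+1$. In block $i$ the encoder sends the word indexed by $(J_1,\dots,J_{i-1})$. This rule is strictly causal.

*2) Decoder.* The decoder maximizes the score $\prod_i\pi_i(j_i)\,\Gamma(Y^N|x^N(j^k))$ over tuples $j^k$. It outputs the corresponding action words.

**Lemma 3.** The error of this code is at most
$$\mathbb E\min\Big\{1,\ \sum_{i=1}^k\exp\Big(\sum_{l\ge i}\ell_l-\sum_{t>t_i}\jmath_t\Big)\Big\}.\tag{2}$$

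*Proof.* The transmitted letters are independent, have the prescribed laws, and are independent of the source, the indices and the action codebooks. If the decoder used the true indices, the target would therefore be met exactly. So the error is at most the probability of wrong decoding.

Condition on $(J^k,X^N,Y^N)$. A tuple $j^k$ that first differs from $J^k$ at position $i$ has the true inputs up to time $t_i$ and independent inputs afterwards. The ratio of its score to the true score has conditional mean
$$\prod_{l\ge i}\frac{\pi_l(j_l)}{\pi_l(J_l)}\ \exp\Big(-\sum_{t>t_i}\jmath_t\Big).$$
Apply Markov's inequality and sum over tuples. ∎

### B. Choice of the blocks

Fix $a>a'>\sqrt{I/2}$ and $d=\lceil a\Lambda/\mathsf C\rceil$. Counting backwards from time $n$, give the $j$-th block length $\lfloor(a'\Lambda-\frac j4\ln n)/I\rfloor$. The positive terms of this sequence sum to $(2a'^2/I+o(1))n>n$. We stop when time $0$ is reached and truncate the earliest block. Then $k=O(\Lambda/\ln n)$ and
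$$b_iI+\tfrac14(k-i+1)\ln n\le a'\Lambda\qquad(i\le k).\tag{3}$$

As observed in [8], the logarithm of an index only needs to be described within its window of concentration. With $r=n^{1/4}\ln n$, take
$$\pi_i(j)=\frac1{(3r+1)(j+e^{b_iI-r})}\quad\text{for }1\le j\le e^{b_iI+2r},$$
and $\pi_i(j)=0$ otherwise. These weights sum to at most $\ln(1+e^{3r})/(3r+1)\le1$.

Let $\imath_{(i)}$ be the information density of source block $i$ and its true action word. Put $\zeta_i=J_i/(1+e^{\imath_{(i)}})$, so that $\mathbb E\zeta_i\le1$. By Hoeffding's and Markov's inequalities, with probability tending to one, every $i$ satisfies $|\imath_{(i)}-b_iI|\le r$ and $\zeta_i\le e^r/2$. On this event $\pi_i(J_i)>0$ and
$$\ell_i\le\imath_{(i)}+\ln(3r+1)+\ln(1+\zeta_i)+\ln(1+e^{-\imath_{(i)}}).$$
The last two terms are nonnegative and each has mean at most $\ln2$. Also, $\ln(3r+1)=\frac14\ln n+O(\ln\ln n)$ and $k\ln\ln n=o(\Lambda)$. Kolmogorov's maximal inequality now gives, simultaneously for all $i$,
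$$\sum_{l\ge i}\ell_l\le(n-t_{i-1})I+\tfrac14(k-i+1)\ln n+o_P(\Lambda),$$
$$\sum_{t>t_i}\jmath_t\ge(n-t_i)I+a\Lambda-o_P(\Lambda).$$
By (3), every exponent in (2) is at most $-(a-a')\Lambda+o_P(\Lambda)$. The error therefore tends to zero, which proves the upper bound. ∎

## V. Converse of Theorem 1

Subsections A and B concern one block. There, $U,X,Y,V$ denote vectors of length $b$, and we assume (A1) and (A2). Subsections C to E apply the result to an arbitrary code.

### A. The cost of recovering a function of the source

We start with an anti-concentration bound. It is in the spirit of Talagrand's convolution conjecture [16], which was studied in Gaussian space in [17] and recently settled on the hypercube [18], [19]. We need a different statement, and prove it directly.

Let $G=1/\min_a\mu(a)$. For $j\le b$, let $g_j(a;u)$ be functions of $a\in\mathcal U$ and $u\in\mathcal U^b$ with $|g_j|\le G$ and $\sum_a\mu(a)g_j(a;u)=0$. Define
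$$\lambda_j=\frac{\mu(u_j)}{B(u_j|v_j)},\qquad\Psi(u,v)=\sum_{j=1}^b\lambda_j\sum_aB(a|v_j)\,g_j(a;u).$$
For a law $\nu$ on $\mathcal V^b$, put $Q(u,v)=\nu(v)B(u|v)$ and $F(u)=\sum_v\nu(v)e^{\imath(u;v)}$.

**Lemma 4.** Fix $\eta\in(0,1]$. For all large $b$, uniformly in $\nu$ and $(g_j)$,
$$Q\{F(U)\le b,\ \Psi(U,V)\ge\eta b\}\le\frac{3\ln^4b}{\sqrt b}.$$

*Proof.* Let $\mathcal G$ be this event intersected with $\{|\sum_j(\lambda_j-1)|\le\sqrt b\ln b\}$. Under $Q$ and given $V$, the $\lambda_j$ are independent and bounded, with mean one. By Hoeffding's inequality, the intersection removes mass $o(1/b)$.

Let $\mathsf N_p$ be the kernel that resamples each coordinate from $\mu$, independently with probability $p$. Put $p_0=(\ln^2b)/b$ and $p_1=1/(\sqrt b\ln^2b)$. If $(u,v)\in\mathcal G$, $p\le p_1$ and $U'\sim\mathsf N_p(\cdot|u)$, then for large $b$
$$\mathbb E\,e^{\imath(U';v)-\imath(u;v)}=\prod_j(1-p+p\lambda_j)\in[\tfrac12,2].\tag{4}$$

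For $p\in[p_0,p_1]$ we bound
$$R(p)=\sum_{v,u,u'}\nu(v)\mu(u)\mathsf N_p(u'|u)\,e^{\imath(u';v)}\,\mathbf 1\{(u,v)\in\mathcal G,\ (u',v)\in\mathcal G\}.$$
Let $S$ be the sum of $g_j(U_j';u)$ over the resampled coordinates. It does not involve $v$. Take $\theta=\eta/(8G^2)$ and use $e^x\le1+x+x^2$ for $|x|\le1$. For every $u$,
$$\mathbb Ee^{\theta S}\le\exp(\theta^2G^2pb).\tag{5}$$
For $(u,v)\in\mathcal G$,
$$\begin{aligned}\mathbb E\,e^{\imath(U';v)-\imath(u;v)-\theta S}&=\prod_j\Big(1-p+p\lambda_j\sum_aB(a|v_j)e^{-\theta g_j(a;u)}\Big)\\&\le\exp(1-\theta\eta pb+2\theta^2G^2pb).\end{aligned}\tag{6}$$

Put $c=\eta^2/(32G^2)$, and split $R(p)$ according to the value of $S$.

- On $\{S\ge\eta pb/2\}$, sum over $v$ first and use $F(u')\le b$. By (5), this part is at most $be^{-cpb}$.
- On $\{S<\eta pb/2\}$, use (6) and sum against $Q(u,v)$. This part is at most $e^{1-cpb}$.

Hence $R(p)\le(b+e)e^{-c\ln^2b}$.

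Now let $k=\lfloor\sqrt b/\ln^4b\rfloor$. Let $U^{(1)},\dots,U^{(k)}$ be the stationary chain with kernel $\mathsf N_{p_0}$, independent of $V\sim\nu$. The kernel between any two distinct times is $\mathsf N_p$ for some $p\in[p_0,p_1]$. Let $\chi_l$ be the indicator of $(U^{(l)},V)\in\mathcal G$. Then
$$1\ge\sum_l\chi_l-\sum_{l<l'}\chi_l\chi_{l'}.$$
Multiply by $e^{\imath(U^{(k)};V)}$, which has mean one, and take expectations. Applying (4) from time $l$ or $l'$ to time $k$ gives
$$1\ge\tfrac k2\,Q(\mathcal G)-k^2\max_{p_0\le p\le p_1}R(p).$$
Thus $Q(\mathcal G)\le(2+o(1))/k$. ∎

**Lemma 5.** For every $\eta\in(0,\frac12)$ there are $\gamma>0$ and a sequence $\epsilon_b\to0$ with the following property. Let $U\sim\mu^{\otimes b}$, let $T$ be a function of $U$, and let $\Omega$ be a finite random variable that determines $V\in\mathcal V^b$. Then the event
$$\mathcal E=\big\{P(T)\le e^{-\eta b},\quad P(T|\Omega)\ge e^{-\gamma b},\quad P(U|\Omega)\le b^{1/2-\eta}B(U|V)\big\}$$
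has probability at most $\epsilon_b$.

*Proof.* Put
$$g_j(a)=\frac{P(U_j=a\mid T,U^{j-1})}{\mu(a)}-1,$$
with $g_j=0$ when the conditioning event is null. Since $T$ is a function of $U$, these functions are admissible in Lemma 4. On $\mathcal E$,
$$\sum_jg_j(U_j)\ge\sum_j\ln(1+g_j(U_j))=-\ln P(T)\ge\eta b.\tag{7}$$

Consider the law $Q'(u,\tau,\omega)=P_{T\Omega}(\tau,\omega)B(u|v)$, and regard $g_j$ as a function of $(\tau,u^{j-1})$. Under $Q'$, the variables
$$g_j(U_j)-\lambda_j\sum_aB(a|V_j)g_j(a)$$
are bounded and have mean zero given $(T,\Omega,U^{j-1})$. By Azuma's inequality, their sum exceeds $\eta b/2$ with probability at most $e^{-2\gamma b}$, for some $\gamma>0$ depending only on $\eta$ and $\bar P_{UV}$. On $\mathcal E$ we have $P\le\sqrt b\,e^{\gamma b}Q'$ pointwise. With (7), this gives
$$P(\mathcal E\cap\{\Psi<\eta b/2\})\le\sqrt b\,e^{-\gamma b}.$$

Take $\nu=P_V$. Since $U\sim\mu^{\otimes b}$, Markov's inequality gives $P\{F(U)>b\}\le1/b$. On $\mathcal E$ we also have $P(u,\omega)\le b^{1/2-\eta}P(\omega)B(u|v)$. Lemma 4 therefore bounds the probability of the rest of $\mathcal E$ by $3b^{-\eta}\ln^4b$. ∎

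### B. Coordination of the signals forces decoding

Consider a sequence of laws, with $b\to\infty$, of the form
$$P_Z(z)\,\mu(u)\,\mathbf 1\{x=f(z,u)\}\,P(m|z,u)\,\Gamma(y|x)\,P(v|z,y,m).\tag{8}$$
The finite variables $Z$ and $M$ are arbitrary. They will represent the past and the future channel outputs. Let $T_j=\Gamma(\cdot|X_j)$ be the row of the channel matrix used at time $j$, and let $T=(T_1,\dots,T_b)$. Define the *redundancy*
$$\rho=\ln\frac{P(U|Z,Y,M)}{B(U|V)}.$$

The next proof degrades the channel slightly and measures the information lost, as in area theorems [20].

**Lemma 6.** If $\mathbb V(P_{UXYV},\bar P^{\otimes b})\to0$ and $\rho=o_P(\sqrt b)$, then $H(T|Z,Y,M)=o(b)$.

*Proof.* Let $D$ be an independent random set that contains each index independently with probability $b^{-1/2}$. Obtain $Y'$ from $Y$ by replacing $Y_j$ with $\varphi(Y_j)$ for $j\in D$. Let $P'$ be the law (8) with this degraded channel in place of $\Gamma$.

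By (A2), $P'=\Phi P$ for a likelihood ratio $\Phi(x,y)$ satisfying
$$\mathbb E[\Phi|X]=1,\qquad \mathbb E[\Phi^2|X]\le\Big(1+\frac1{b\,\Gamma_{\min}}\Big)^b=O(1),$$
where $\Gamma_{\min}$ is the least positive entry of $\Gamma$. By Cauchy-Schwarz, $\rho=o_P(\sqrt b)$ also under $P'$, and $\mathbb V(P'_{UXYV},\Phi\bar P^{\otimes b})\to0$. Because of the product form (1), the $(U,V)$-marginal of $\Phi\bar P^{\otimes b}$ is still $\bar P_{UV}^{\otimes b}$.

Write $\beta=P_{U|ZYM}$ and put
$$\xi=\frac1{\sqrt b}\Big(\ln\frac{\beta(U|Z,Y,M)}{\mu(U)}-bI_a\Big)=\frac{\imath(U;V)-bI_a+\rho}{\sqrt b}.$$
Let $\xi'$ be the first expression with $Y'$ in place of $Y$. Its law is that of $\xi$ under $P'$. By the central limit theorem, $\xi$ and $\xi'$ have the same limit law.

Let $\mathcal F=(Z,M,D,Y_{D^c},(\varphi(Y_j))_{j\le b})$, which determines $Y'$. Then $\sqrt b(\xi-\xi')=\Delta+\Delta'$, where
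$$\Delta=\ln\frac{P(U|\mathcal F,Y)}{P(U|\mathcal F)},\qquad\Delta'=\ln\frac{P(U|\mathcal F)}{\beta(U|Z,Y',M)}.$$
By Lemma 1, the negative parts of $\Delta$ and $\Delta'$ have mean at most one. Hence $\mathbb E(\xi-\xi')^-\to0$. The common limit law gives $\mathbb E[\arctan\xi-\arctan\xi']\to0$, and so $\mathbb E|\arctan\xi-\arctan\xi'|\to0$. By tightness, $\xi-\xi'\to0$ in probability. It follows that $\Delta^+=o_P(\sqrt b)$.

By Bayes' rule,
$$\Delta=\ln\frac{P(Y_D|U,\mathcal F)}{P(Y_D|\mathcal F)}\le-\ln P(Y_D|\mathcal F).$$
The right side exceeds $|D|\ln|\mathcal Y|+x$ with probability at most $e^{-x}$. Thus $\mathbb E(\Delta^+)^2=O(b)$, and uniform integrability gives $\mathbb E\Delta=o(\sqrt b)$.

Let $\mathcal F_j=(Z,M,Y_{\sim j},\varphi(Y_j))$. Given $(Z,U,M)$, the $Y_j$ are independent with laws $T_j$, and each $\varphi(Y_j)$ is constant. Therefore
$$\begin{aligned}\mathbb E\Delta&=H(Y_D|\mathcal F)-H(Y_D|U,\mathcal F)\\&\ge\frac1{\sqrt b}\sum_j\big[H(Y_j|\mathcal F_j)-H(Y_j|X_j)\big]\\&=\frac1{\sqrt b}\sum_j\mathbb E\,\mathbb D(T_j\|P_{Y_j|\mathcal F_j}).\end{aligned}$$
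The last sum is thus $o(b)$. Estimate $T_j$ by the row of $\Gamma$ nearest to $P_{Y_j|\mathcal F_j}$ in total variation. Distinct rows are a fixed distance apart, so Pinsker's inequality shows that the expected number of errors is $o(b)$. Fano's inequality for each coordinate, followed by concavity, completes the proof. ∎

**Proposition 1.** Under the hypotheses of Lemma 6, suppose that for some $\eta_0>0$ we have $-\ln P(T|Z)\ge\eta_0b$ with probability tending to one. Then, for every $\eta>0$,
$$P\{\rho\le(\tfrac12-\eta)\ln b\}\to0.$$

*Proof.* We may take $\eta<\min\{\eta_0,\frac12\}$. Apply Lemma 5 conditionally on $Z$, with $\Omega=(Y,M,V)$. By (8), conditioning further on $V$ does not change the posterior of $U$ given $(Z,Y,M)$. The first condition in $\mathcal E$ holds with probability tending to one by hypothesis. So does the second, by Lemma 6 and Markov's inequality. The third must therefore have vanishing probability. ∎

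### C. The redundancy budget

Consider $(n,d)$-codes with error at most $\varepsilon<1$ and $d=O(n)$, along a sequence $n\to\infty$. This subsection does not use (A1), (A2) or $I_a=I_s$.

Absorb all local randomness and the source symbols after time $n$ into $K$. We may then take $K$ to be the index of a deterministic code, so that it is finite and
$$P(k,u^n,y^N)=P(k)\,\mu(u^n)\,\Gamma(y^N|x^N).$$
Put $L=(U^n,X^n,Y^n,V^n)$, $\imath_l=\imath(U_l;V_l)$ and $w=\sqrt n(\ln n)^{1/4}$. Let $\mathcal T$ be the event that, for all $0\le s\le t\le n$,
$$\Big|\sum_{s<l\le t}(\imath_l-I_a)\Big|\le w,\qquad\Big|\sum_{s<l\le t}(\jmath_l-I_s)\Big|\le w,\qquad\sum_{l>n}\jmath_l\le\mathsf Cd+w.$$
The first two conditions hold with probability tending to one under $\bar P^{\otimes n}$, by Kolmogorov's inequality. The third does so under $P$, because given $X^N$ its terms are independent and bounded, with means at most $\mathsf C$.

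To handle every $\varepsilon<1$ we change the measure, as in [21]. The measure $P\cdot\min\{1,\bar P^{\otimes n}(L)/P(L)\}$ has mass at least $1-\varepsilon$. It is dominated by $P$, and its $L$-marginal is dominated by $\bar P^{\otimes n}$. Restrict it to $\mathcal T$ and normalize. For large $n$, the resulting law $\tilde P$ satisfies
$$\tilde P\le\kappa P,\qquad\tilde P_L\le\kappa\bar P^{\otimes n},\qquad\kappa=\frac2{1-\varepsilon}.\tag{9}$$

For $0\le s\le t\le n$, define
$$\rho(s,t)=\ln\frac{\tilde P(U_{s+1}^t|K,U^s,Y^N)}{B(U_{s+1}^t|V_{s+1}^t)},\qquad h(s,t)=-\ln P(T_{s+1}^t|K,U^s).$$
The quantity $\rho$ is additive over adjacent intervals. Lemma 1(i) applies to it under $\tilde P$, since $V^n$ is a function of $(K,Y^N)$.

**Lemma 7.** For large $n$ and each pair $s\le t$, with $\tilde P$-probability at least $1-e^{-w}$,
$$\rho(s,n)+(n-s)I_a\le h(s,t)+(n-t)I_s+\mathsf Cd+5w.$$

*Proof.* By Lemma 1(i), with the stated probability,
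$$\tilde P(K,U^s,Y^N)\ge e^{-w}P(K,U^s,Y^t)\prod_{l>t}q_l(Y_l).$$
Keeping only the continuations of $U^s$ that produce the same rows $T_{s+1}^t$ gives
$$P(K,U^s,Y^t)\ge P(K)\,\mu(U^s)\,e^{-h(s,t)}\,\Gamma(Y^t|X^t).$$
Together with (9), these bounds yield
$$\tilde P(U_{s+1}^n|K,U^s,Y^N)\le\kappa\,\mu(U_{s+1}^n)\exp\Big(w+h(s,t)+\sum_{l>t}\jmath_l\Big).$$
Divide by $B(U_{s+1}^n|V_{s+1}^n)$ and use the definition of $\mathcal T$. ∎

### D. Reduction to one block

Partition $(0,n]$ into consecutive blocks in any way. The subscripts $(i)$, $<i$ and $>i$ refer to block $i$, to earlier slots and to later slots. In particular, $Y_{>i}$ includes the last $d$ outputs. Put $Z_i=(K,U_{<i})$ and $M_i=Y_{>i}$. On $(Z_i,U_{(i)},Y^N)$ define the law
$$\hat P_i=\tilde P_{Z_i}\ \mu(u_{(i)})\ \tilde P_{M_i|Z_iU_{(i)}}\ \Gamma(y_{(i)}|x_{(i)})\ \tilde P_{Y_{<i}|Z_iY_{(i)}M_i},$$
with arbitrary conditional laws on null events. When $X_{(i)}$ and $V_{(i)}$ are computed by the code, $\hat P_i$ induces a law of the form (8). Moreover,
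$$\hat P_i(U_{(i)}|Z_i,Y^N)=\hat P_i(U_{(i)}|Z_i,Y_{(i)},M_i),\qquad\hat P_i(T_{(i)}|Z_i)=P(T_{(i)}|Z_i).\tag{10}$$

**Lemma 8.** Let $\delta_i=\mathbb D(\tilde P_{Z_iU_{(i)}Y^N}\|\hat P_i)+\mathbb D(\tilde P_{L_{(i)}}\|\bar P^{\otimes b_i})$, where $b_i$ is the length of block $i$. Then $\sum_i\delta_i\le2\ln\kappa$.

*Proof.* The second terms sum to at most $\mathbb D(\tilde P_L\|\bar P^{\otimes n})\le\ln\kappa$. With all averages taken under $\tilde P$, the first term equals
$$\mathbb D(\tilde P_{U_{(i)}|Z_i}\|\mu)+\mathbb D(\tilde P_{Y_{(i)}|KU_{\le i}Y_{>i}}\|\Gamma)+I(Y_{<i};U_{(i)}|K,U_{<i},Y_{\ge i}).$$
By the chain rule, the mutual informations sum to
$$\sum_i\sum_{l<i}I(Y_{(l)};U_{(i)}|K,U_{<i},Y_{>l})=\sum_lI(Y_{(l)};U_{>l}|K,U_{\le l},Y_{>l}).$$
Since $X_{(i)}$ is a function of $(K,U_{\le i})$, the first terms therefore sum to
$$\sum_i\mathbb D(\tilde P_{U_{(i)}|Z_i}\|\mu)+\sum_i\mathbb D(\tilde P_{Y_{(i)}|KU^nY_{>i}}\|\Gamma).$$
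These are terms in the chain rule for $\mathbb D(\tilde P\|P)$, with the source revealed forwards and then the outputs backwards. By (9), that divergence is at most $\ln\kappa$. ∎

### E. Summing over all blocks

Assume the hypotheses of Theorem 1. Suppose that $\mathsf Cd\le a\Lambda$ for infinitely many $n$, where $0<a<\sqrt{I/2}$. From now on, probabilities and expectations refer to $\tilde P$. Lemma 7 becomes
$$\rho(s,n)+(t-s)I\le h(s,t)+a\Lambda+5w.\tag{11}$$

Choose an integer $m$ with $2a^2(1+\frac1m)(1+\frac2m)<I$, and put $\alpha=a/m$. Going backwards from $s_0=n$, form stages $(s_{l+1},s_l]$ for $l=0,\dots,m$. Stage $l$ consists of
$$k=\lceil4\alpha\Lambda/\ln n\rceil\ \text{ blocks of length }\ \lceil(m+1-l)\alpha\Lambda/I\rceil.$$
The total length is $\big(2\alpha^2(m+1)(m+2)/I+o(1)\big)n<n$, so the stages fit. The remaining initial segment forms one more block.

Write $\rho_i$ for the value of $\rho(\cdot,\cdot)$ on block $i$. Each $\mathbb E\rho_i$ is nonnegative. By (A1), $\rho(0,n)$ is always at most a constant times $n$. Hence (11) with $s=t=0$ gives $\sum_i\mathbb E\rho_i=O(\Lambda)$.

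Call block $i$ *regular* if $\mathbb E\rho_i\le\ln^2n$ and $\delta_i\le1/\ln n$. By the preceding bound and Lemma 8, only $O(\Lambda/\ln^2n+\ln n)=o(k)$ blocks are irregular.

We prove by induction that
$$\rho(s_l,n)\ge l\alpha\Lambda-o_P(\Lambda),\qquad l=0,\dots,m+1.\tag{12}$$
The case $l=0$ is trivial. Assume (12) for some $l\le m$. For each $n$, choose any regular block $i=(s,t]$ of stage $l$, and let $b=t-s$, which is of order $\Lambda$. By Pinsker's inequality, $\hat P_i$ is within $o(1)$ in total variation of the corresponding marginal of $\tilde P$. We check the three hypotheses of Proposition 1 for $\hat P_i$.

1. The law of $L_{(i)}$ is within $o(1)$ of $\bar P^{\otimes b}$, again by Pinsker's inequality.
2. We have $\mathbb E|\rho_i|\le\ln^2n+2$, so $\rho_i=o_P(\sqrt b)$. By (10) and Lemma 1(ii), the redundancy of $\hat P_i$ differs from $\rho_i$ by $o_P(1)$.
3. Lemma 1(i) gives $\rho(s,s_l)\ge-o_P(\Lambda)$, so $\rho(s,n)\ge l\alpha\Lambda-o_P(\Lambda)$. Then (11) gives
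$$h(s,t)\ge\big(l+(m+1-l)-m\big)\alpha\Lambda-o_P(\Lambda)=\alpha\Lambda-o_P(\Lambda).$$
By (10), this is the required bound on $-\ln\hat P_i(T_{(i)}|Z_i)$.

Since $\ln b\sim\frac12\ln n$, Proposition 1 and the bound $\mathbb E\rho_i^-\le1$ yield
$$\mathbb E\big(\tfrac14\ln n-\rho_i\big)^+=o(\ln n).$$
The choice of block was arbitrary, so this holds uniformly over the regular blocks of the stage. For an irregular block, the same expectation is at most $\frac14\ln n+1$. Summing over the stage gives
$$\rho(s_{l+1},s_l)\ge\tfrac k4\ln n-o_P(\Lambda)\ge\alpha\Lambda-o_P(\Lambda),$$
which completes the induction.

For $l=m+1$, (12) reads $\rho(s_{m+1},n)\ge(a+\alpha)\Lambda-o_P(\Lambda)$. This contradicts (11) with $s=t=s_{m+1}$, because $w=o(\Lambda)$. Theorem 1 follows. ∎

## Appendix: Proofs of Theorem 2 and Remark 3

Use the scheme of Section IV-A with a constant block length $b$. Pad the first source block with dummy symbols, so that the indices are i.i.d. Take
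$$\pi_i(j)=\frac{j^{-1-1/\sqrt b}}{1+\sqrt b}.$$
Lemma 2 gives $\mathbb E\ln J_i\le bI_a+\ln2$. Hence, for any $\eta>0$, we can fix $b$ so that $\mathbb E\ell_i\le b(I_a+\eta)$. The sum in (2) equals
$$\exp\Big(-\sum_{t>n}\jmath_t\Big)\sum_ie^{S_i},\qquad S_i=\sum_{l\ge i}\ell_l-\sum_{t_i<t\le n}\jmath_t.$$
Read backwards, $(S_i)$ is a random walk with drift at most $b(I_a+\eta-I_s)$.

*The case $I_a<I_s$.* Choose $\eta$ so that the drift is negative. By the strong law of large numbers, $\sum_ie^{S_i}$ is bounded in probability uniformly in $n$. The prefactor tends to zero in probability as $d\to\infty$. Thus one value of $d$ works for all $n$.

*The case $I_a>I_s$.* The strong law gives $\max_iS_i\le n(I_a+\eta-I_s)+o_P(n)$. So the error vanishes for $d=\lceil n(I_a-I_s+2\eta)/\mathsf C\rceil$. Conversely, Lemma 7 with $s=t=0$ and Lemma 1(i) give $\mathsf Cd^*\ge n(I_a-I_s)-6w$. This proves Theorem 2.

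*Remark 3.* Let $I_a=I_s=I$. If $V=U$, the proof of Lemma 3 applies with blocks of length one, $J_i=U_i$ and $\pi_i=\mu$. The walk $(S_i)$ then has zero drift and bounded steps. By Kolmogorov's inequality, $d=O(\sqrt n)$ suffices.

A non-causal encoder can use a single index for all $n$ symbols, with the weights above and $b=n$. It sends the index over all $N$ slots. The same Markov bound gives error at most $\mathbb E\min\{1,\exp(\ell_1-\sum_{t\le N}\jmath_t)\}$. The variables $(\ell_1-nI)^+/\sqrt n$ and $(\sum_{t\le n}\jmath_t-nI)/\sqrt n$ are bounded in probability, so again $d=O(\sqrt n)$ suffices. ∎
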